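\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\setlist[enumerate]{itemsep=2pt,topsep=3pt}
\setlist[itemize]{itemsep=2pt,topsep=3pt}
\setlist[enumerate,1]{label={\upshape (\roman*)}}

\newcommand{\TT}{\mathbb T}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Dynamic Programming under Global Stability:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    Peng, Stachurski and Yang study dynamic programs on partially ordered
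    spaces in which greedy policies always exist and every policy operator is
    globally stable. They obtain the fundamental optimality properties and
    monotone convergence of three standard algorithms, provided either that
    the Bellman operator has a fixed point, or that the program is order
    bounded and its value space is monotone sigma-complete. We give one
    short, self-contained proof of both results. It rests on a comparison
    property that passes directly from the policy operators to the Bellman
    operator, and that delivers existence, uniqueness and convergence
    together.
\end{abstract}

\section{Introduction}\label{s:intro}

Part of the appeal of contractive dynamic programming
\citep{denardo1967} is the economy of its proofs. One inequality passes from
the policy operators to the Bellman operator, and that inequality accounts for
existence of a fixed point, its uniqueness, and convergence of the iterates.

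Undiscounted problems often have no such contraction. For these,
\citet{psy2026}, henceforth PSY, assume instead that each policy operator is
globally stable on a partially ordered space and that greedy policies always
exist. They prove that an optimal policy exists, that the value function is
the only solution of the Bellman equation, that Bellman's principle of
optimality holds, and that value function iteration, optimistic policy
iteration and Howard policy iteration converge from above. Their Theorem~3.2
reaches these conclusions when the Bellman operator $T$ has a fixed point.
Their Theorem~3.3 reaches them when the program is order bounded and the value
space is monotone sigma-complete. The proof has four stages: constructing a
fixed point, identifying it with the value function, proving that value
function iteration converges, and comparing the other two algorithms with
value function iteration.

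We prove both theorems, with the same hypotheses and conclusions, by a single
argument modeled on the contractive case. The role of contractivity is played
by a \emph{comparison property}. It follows from global stability in two
lines, and it mentions neither a topology nor a fixed point, so it can be
passed to $T$ before anything is known about $T$. It then shows that, with
$V_D = \{v : Tv \preceq v\}$,
\begin{quote}
    \emph{every trajectory of the three algorithms that starts in $V_D$ has
    the same lower bounds as the whole set $V_D$.}
\end{quote}
Hence, if one trajectory has an infimum, all of them decrease to that same
point, which is the infimum of $V_D$. The Knaster--Tarski argument shows that
this point is fixed, and the optimality properties can be read off. The
hypotheses that distinguish the two theorems of PSY serve only to supply one
trajectory with an infimum.

The closest earlier argument, and the simplest that we know of, is the one in
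PSY. Their framework comes from \citet{ss2025}. The estimate behind our
comparison property, which bounds value iterates by the iterates of a fixed
policy, is used by PSY and earlier by \citet{bertsekas2017}. What we add is
the formulation of this estimate as a property that $T$ inherits, and the
resulting statement about lower bounds. Remarks~\ref{r:psy} and~\ref{r:credit}
give a detailed comparison. More recently, \citet{psyeh2026} have relaxed the
assumption on greedy policies under a long-run contraction condition, which is
not available here.

The argument has two further applications. First, when greedy policies always
exist and the policy operators are globally stable, mere existence of the
value function is enough for all of the conclusions above. Second, the same
proof yields Theorem~5.5 of \citet{ss2025}, the counterpart of PSY's
Theorem~3.3 in which order stability and order continuity take the place of
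global stability.

Section~\ref{s:prel} gives the definitions and introduces the comparison
property. Section~\ref{s:or} proves the main theorem, Section~\ref{s:a}
contains the two applications, and Section~\ref{s:c} concludes. None of the
proofs relies on an outside result.

\section{Preliminaries}\label{s:prel}

Apart from Definition~\ref{d:c}, the terminology in this section is that of
PSY.

\subsection{Mathematical Preliminaries}

A \emph{pospace} is a partially ordered set $(V, \preceq)$ with a topology in
which the relation $\preceq$ is a closed subset of $V \times V$. Inequalities
are therefore preserved under limits. We write $u_n \downarrow u$ when
$(u_n)_{n \geq 0}$ is decreasing, in the sense that $u_{n+1} \preceq u_n$ for
every $n$, and has infimum $u$. If each decreasing sequence with a lower bound
has an infimum, then $V$ is \emph{monotone sigma-complete}. A map
$F \colon V \to V$ is \emph{order preserving} when $Fu \preceq Fw$ for all
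$u \preceq w$. It is \emph{globally stable} when it has exactly one fixed
point and $(F^n u)$ converges to that point for each $u \in V$.

\begin{definition}\label{d:c}
    A map $F \colon V \to V$ has the \emph{comparison property} if, for every
    decreasing sequence $(u_n)$ in $V$, every lower bound $\ell$ of $(u_n)$
    and every $w \in V$,
    \begin{equation}\label{eq:c}
        u_{n+1} \preceq F u_n \text{ for all } n
        \quad \text{and} \quad
        F w \preceq w
        \quad \implies \quad
        \ell \preceq w.
        \tag{C}
    \end{equation}
\end{definition}

For a constant sequence, \eqref{eq:c} gives the familiar comparison between
subsolutions and supersolutions:
\begin{equation}\label{eq:c0}
    u \preceq F u
    \quad \text{and} \quad
    F w \preceq w
    \quad \implies \quad
    u \preceq w.
    \tag{C$_0$}
\end{equation}
The topology is used only in the following lemma.

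\begin{lemma}\label{l:c}
    An order preserving, globally stable self-map $F$ on a pospace has the
    comparison property.
\end{lemma}

\begin{proof}
    Under the hypotheses of \eqref{eq:c}, induction gives
    $\ell \preceq u_n \preceq F^n u_0$ and $F^n w \preceq w$ for all $n$. Both
    $(F^n u_0)$ and $(F^n w)$ converge to the fixed point $p$ of $F$, so
    $\ell \preceq p \preceq w$.
\end{proof}

\subsection{Abstract Dynamic Programs}

An \emph{abstract dynamic program} (ADP) consists of a pospace $V$ and a
nonempty family $\TT = \{T_\sigma : \sigma \in \Sigma\}$ of order preserving
self-maps on $V$. The indices $\sigma$ are \emph{policies} and the maps
$T_\sigma$ are \emph{policy operators}. A policy $\sigma$ is
\emph{$v$-greedy} when $T_\sigma v \preceq T_\tau v$ for every
$\tau \in \Sigma$. The ADP is
\begin{itemize}
    \item \emph{regular} when every $v \in V$ has a $v$-greedy policy,
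    \item \emph{well-posed} when every $T_\sigma$ has exactly one fixed
        point, written $v_\sigma$,
    \item \emph{globally stable} when every $T_\sigma$ is globally stable
        (so that it is also well-posed), and
    \item \emph{order bounded} when some $b \in V$ satisfies
        $b \preceq T_\sigma b$ for every $\sigma$.
\end{itemize}

All ADPs below are regular and well-posed. The \emph{Bellman operator}
$Tv := \bigwedge_\sigma T_\sigma v$ is then defined on all of $V$, and
$Tv \preceq T_\sigma v$, with equality exactly when $\sigma$ is $v$-greedy. It
is order preserving: if $u \preceq w$ and $\sigma$ is $w$-greedy, then
$Tu \preceq T_\sigma u \preceq T_\sigma w = Tw$. Put
\begin{equation*}
    V_\Sigma := \{v_\sigma : \sigma \in \Sigma\}
    \quad \text{and} \quad
    V_D := \{v \in V : Tv \preceq v\}.
\end{equation*}
Since $T v_\sigma \preceq T_\sigma v_\sigma = v_\sigma$, we have
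$V_\Sigma \subset V_D$. In particular, $V_D$ is nonempty.

\subsection{Defining Optimality}

The point $v_\sigma$ is the lifetime cost of $\sigma$, and $\sigma$ is
\emph{optimal} when $v_\sigma$ is the least element of $V_\Sigma$. The infimum
of $V_\Sigma$, if there is one, is the \emph{value function} $v^*$. For a
regular ADP, the \emph{fundamental optimality properties} are the following.
\begin{enumerate}
    \item[(B1)] Some policy is optimal.
    \item[(B2)] The value function $v^*$ exists and is the only fixed point
        of $T$ in $V$.
    \item[(B3)] A policy is optimal if and only if it is $v^*$-greedy.
\end{enumerate}
(PSY state (B2) on the set of points that have a greedy policy. Under
regularity this set is $V$.)

\subsection{Core Algorithms}

Fix an arbitrary integer $m \geq 1$. For each $v \in V$, select a $v$-greedy
policy $\sigma$ and put
\begin{equation*}
    Wv := T_\sigma^m v
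    \quad \text{and} \quad
    Hv := v_\sigma.
\end{equation*}
Value function iteration (VFI), optimistic policy iteration (OPI) and Howard
policy iteration (HPI) iterate the maps $T$, $W$ and $H$, respectively. The
algorithm with map $S$ \emph{converges} when $S^n v \downarrow v^*$ for every
$v \in V_D$. For OPI this is required for every $m$.

\section{Optimality Results}\label{s:or}

We first describe the lower bounds of the trajectories and then deduce the
main theorem.

\subsection{Lower Bounds of Trajectories}

The next result needs no completeness or boundedness, and it does not
presuppose that $v^*$ exists.

\begin{proposition}\label{p:lb}
    For every regular and globally stable ADP,
    \begin{enumerate}
        \item $T$ has the comparison property, and
        \item if $v \in V_D$ and $S \in \{T, W, H\}$, then $(S^n v)$ is
            decreasing and has the same lower bounds as $V_D$.
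    \end{enumerate}
\end{proposition}

\begin{proof}
    By Lemma~\ref{l:c}, each $T_\sigma$ satisfies \eqref{eq:c}. If the
    hypotheses of \eqref{eq:c} hold for $T$, then they hold for $T_\sigma$
    with $\sigma$ a $w$-greedy policy, because $T u_n \preceq T_\sigma u_n$
    and $T_\sigma w = Tw$. This proves (i).

    For any $v \in V_D$ and any $v$-greedy $\sigma$, we have
    \begin{equation}\label{eq:chain}
        v_\sigma \preceq \cdots \preceq T_\sigma^2 v
        \preceq T_\sigma v = Tv \preceq v.
    \end{equation}
    Indeed, the iterates decrease because $T_\sigma$ is order preserving, and
    so each lies above $v_\sigma$ by \eqref{eq:c0} for $T_\sigma$. Every term
    $u$ of this chain satisfies $Tu \preceq T_\sigma u \preceq u$. Thus
    $Sv \in V_D$ and $Sv \preceq Tv \preceq v$ for every $v \in V_D$. It
    follows that $u_n := S^n v$ is a decreasing sequence in $V_D$ with
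    $u_{n+1} \preceq T u_n$. A lower bound of $V_D$ is therefore a lower bound
    of $(u_n)$, and the converse is \eqref{eq:c} for $T$.
\end{proof}

\subsection{Optimality and Convergence}

Cases (a) and (b) below are Theorems~3.2 and~3.3 of PSY.

\begin{theorem}\label{t:main}
    Consider a regular and globally stable ADP for which either
    \begin{enumerate}[label={\upshape (\alph*)}]
        \item $T$ has a fixed point, or
        \item the ADP is order bounded and $V$ is monotone sigma-complete.
    \end{enumerate}
    Then {\upshape (B1)--(B3)} hold, and each of VFI, OPI and HPI converges.
\end{theorem}

\begin{proof}
    Some trajectory $(T^n v)$ with $v \in V_D$ has an infimum. In case (a),
    start at the fixed point. In case (b), start anywhere in $V_D$: the
    trajectory is decreasing, and $b \preceq Tb$ makes $b$ a lower bound of
    $V_D$, by \eqref{eq:c0} for $T$. Proposition~\ref{p:lb} now shows that
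    $\bar v := \bigwedge V_D$ exists and that
    \begin{equation}\label{eq:conv}
        S^n v \downarrow \bar v
        \quad \text{for all } v \in V_D \text{ and } S \in \{T, W, H\}.
    \end{equation}

    For every $w \in V_D$ we have $T \bar v \preceq Tw \preceq w$, so
    $T \bar v \preceq \bar v$. Let $\sigma$ be any $\bar v$-greedy policy.
    From $v_\sigma \in V_D$ and \eqref{eq:chain} we get
    \begin{equation*}
        \bar v \preceq v_\sigma \preceq T \bar v \preceq \bar v,
    \end{equation*}
    so these points coincide. As $\bar v$ is a lower bound of
    $V_\Sigma \subset V_D$, the policy $\sigma$ is optimal and
    $v^* = \bar v = T v^*$. This is (B1), and \eqref{eq:conv} now says that
    the three algorithms converge.

    A fixed point of $T$ lies in $V_D$ and has a constant trajectory, so it
    equals $v^*$ by \eqref{eq:conv}. This is (B2). We have just seen that
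    every $v^*$-greedy policy is optimal. Conversely, an optimal $\sigma$
    satisfies $T_\sigma v^* = v^* = T v^*$ and so is $v^*$-greedy. This is
    (B3).
\end{proof}

\begin{remark}\label{r:psy}
    In this remark, ``their'' numbers refer to PSY. Their Theorem~3.3 depends
    on their Lemmas~2.1 and~2.2, Propositions~2.3 and~3.1, and Theorem~3.2.
    Four separate comparisons are made along the way.
    \begin{itemize}
        \item To obtain a fixed point, they squeeze the infimum of one
            trajectory using a policy that is greedy at that infimum.
        \item To identify the fixed point and show that it is unique, they
            compare an arbitrary fixed point with every $v_\tau$.
        \item To prove that VFI converges, they run a second squeeze, using
            an optimal policy.
        \item To treat OPI and HPI, they prove $W^n v \preceq T^n v$ and
            $H^n v \preceq T^n v$ by induction and run a third squeeze.
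    \end{itemize}
    Here the equality of lower bounds does the work of all four. Convergence
    is established before the limit is identified, and uniqueness is the
    special case of a constant trajectory. We do not rank the trajectories of
    different algorithms, convert topological limits into infima, or reduce
    case (b) to case (a).
\end{remark}

\begin{remark}\label{r:credit}
    Several ingredients of our proof are known. The bound
    $T^n v \preceq T_\sigma^n v$, on which Lemma~\ref{l:c} is modeled, appears
    in \citet[proof of Proposition~3.1]{bertsekas2017}, in
    \citet[Remark~5.1]{ps2025}, and in both main proofs of PSY. The chain
    \eqref{eq:chain} is policy improvement in the sense of \citet{howard1960}.
    For this chain and the invariance of $V_D$, see Proposition~2.3 of PSY,
    and compare Lemma~6.1 of \citet{ss2025}. Both papers also contain the
    one-line check that optimal policies are greedy. Obtaining a fixed point
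    as the infimum of $\{v : Tv \preceq v\}$ is the Knaster--Tarski argument
    \citep{tarski1955}, and describing $v^*$ as the least such $v$ is
    classical for nonnegative costs \citep{strauch1966}. Tarski's theorem
    itself does not apply, since $V$ need not be a complete lattice.
    Proposition~\ref{p:lb} is what supplies the required infimum.
\end{remark}

\begin{remark}
    The sequences in \eqref{eq:c} are needed, because \eqref{eq:c0} alone
    does not give convergence. Take $V = [0,2]$ and a single policy, with
    $Tv = v/2$ for $v \leq 1$ and $Tv = (v+1)/2$ for $v > 1$. This ADP is
    regular and well-posed, and it satisfies both (a) and (b). Only $u = 0$
    obeys $u \leq Tu$, so \eqref{eq:c0} holds and $v^* = 0$. Nevertheless,
    $T^n 2 = 1 + 2^{-n} \downarrow 1$.
\end{remark}

\section{Applications}\label{s:a}

Two further results follow from noting what the proof uses.

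\subsection{Existence of the Value Function}

Conditions (a) and (b) were needed only to show that $V_D$ has an infimum.
This leads to an exact criterion. It is analogous to the condition in
\citet{bertsekas2017} that the optimal cost over regular policies belongs to
the chosen class of functions.

\begin{corollary}
    A regular and globally stable ADP satisfies {\upshape (B1)--(B3)} if and
    only if $v^*$ exists. In that case VFI, OPI and HPI converge.
\end{corollary}

\begin{proof}
    Necessity is part of (B2). For sufficiency, recall that
    $V_\Sigma \subset V_D$ and that, by \eqref{eq:chain}, each element of
    $V_D$ lies above an element of $V_\Sigma$. The two sets therefore have the
    same lower bounds. If $v^*$ exists, then so does $\bigwedge V_D$, and the
    proof of Theorem~\ref{t:main} applies from \eqref{eq:conv} onward.
\end{proof}

\subsection{Order Continuous Programs}

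Global stability entered Section~\ref{s:or} only through well-posedness and
the comparison property of the policy operators. Neither involves a topology,
so in this subsection $V$ can be any partially ordered set. Call $T_\sigma$
\emph{order stable} when it has a unique fixed point $v_\sigma$, every $u$
with $u \preceq T_\sigma u$ lies below $v_\sigma$, and every $w$ with
$T_\sigma w \preceq w$ lies above $v_\sigma$. Call it \emph{order continuous}
when $u_n \downarrow u$ implies $T_\sigma u_n \downarrow T_\sigma u$. After
reversing the order, the next result gives Theorem~5.5 of \citet{ss2025}.

\begin{corollary}
    Consider a regular, order bounded ADP on a monotone sigma-complete
    partially ordered set. If every policy operator is order stable and order
    continuous, then {\upshape (B1)--(B3)} hold, and each of VFI, OPI and HPI
    converges.
\end{corollary}

\begin{proof}
    The ADP is well-posed, so it suffices to check \eqref{eq:c} for
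    $F = T_\sigma$. Let $(u_n)$, $\ell$ and $w$ satisfy its hypotheses, and
    let $u$ be the infimum of $(u_n)$. Since
    $u \preceq u_{n+1} \preceq T_\sigma u_n$ for all $n$ and
    $T_\sigma u_n \downarrow T_\sigma u$, we have $u \preceq T_\sigma u$.
    Order stability now gives $\ell \preceq u \preceq v_\sigma \preceq w$.
\end{proof}

\section{Conclusion}\label{s:c}

For regular dynamic programs, the two main theorems of PSY and the order
continuous theorem of \citet{ss2025} have a common source: the policy
operators have the comparison property, and the Bellman operator inherits it.
That inheritance relies on greedy policies. Finding useful conditions under
which it survives without them would be one way to approach the question,
raised by PSY, of what remains true when regularity fails.

\begin{thebibliography}{9}

\bibitem[Bertsekas(2017)]{bertsekas2017}
D.~P. Bertsekas.
Regular policies in abstract dynamic programming.
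\emph{SIAM Journal on Optimization}, 27(3):1694--1727, 2017.
Numbering follows arXiv:1609.03115.

\bibitem[Denardo(1967)]{denardo1967}
E.~V. Denardo.
Contraction mappings in the theory underlying dynamic programming.
\emph{SIAM Review}, 9(2):165--177, 1967.

\bibitem[Howard(1960)]{howard1960}
R.~A. Howard.
\emph{Dynamic Programming and Markov Processes}.
MIT Press, 1960.

\bibitem[Peng and Stachurski(2025)]{ps2025}
N.~Peng and J.~Stachurski.
Dynamic programming in ordered vector space.
arXiv:2503.06055, 2025.

\bibitem[Peng, Stachurski and Yang(2026)]{psy2026}
C.~Peng, J.~Stachurski and J.~Yang.
Dynamic programming without contractivity.
arXiv:2606.12777, version dated November 24, 2026.

\bibitem[Peng, Stachurski and Yeh(2026)]{psyeh2026}
C.~Peng, J.~Stachurski and C.-H. Yeh.
A general theory of dynamic programming under long run discount conditions.
arXiv:2612.38181, 2026.

\bibitem[Sargent and Stachurski(2025)]{ss2025}
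T.~J. Sargent and J.~Stachurski.
Dynamic programs on partially ordered sets.
arXiv:2308.02148, version dated January 7, 2025.

\bibitem[Strauch(1966)]{strauch1966}
R.~E. Strauch.
Negative dynamic programming.
\emph{Annals of Mathematical Statistics}, 37(4):871--890, 1966.

\bibitem[Tarski(1955)]{tarski1955}
A.~Tarski.
A lattice-theoretical fixpoint theorem and its applications.
\emph{Pacific Journal of Mathematics}, 5(2):285--309, 1955.

\end{thebibliography}

\end{document}
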